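\documentclass{llncs}
\usepackage{amsmath,amsfonts}
\def\etal{{\em et al.}}
\def\cal{\mathcal}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\begin{document}
\pagestyle{headings}
\title{Locality Properties of Large Networks with Interacting TCP Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Locality of Interacting TCP Flows}
\institute{}
\maketitle

\begin{abstract}
In the mean-field model of interacting TCP flows studied by Graham, Robert and
Verloop, is the equilibrium load of a node determined by the nearby part of the
network? This question is answered for loss rates which add up along routes and
grow at most like the $B$th power of the load, the other parameters being
arbitrary within fixed bounds. When a node carries at most $d$ classes and a
route has at most $\ell$ nodes, the worst-case influence of the network beyond
distance $n$ decays exponentially, decays like $n^{-1/2}$, or does not decay,
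according as $B(1-2/d)(1-2/\ell)$ is less than, equal to, or greater than $2$.
The exact exponential rate is given. In the last case an infinite homogeneous
tree has a continuum of equilibria, although every finite network has only one.
It is also shown that an infinite network with bounded degrees and exponential
growth rate $h$ has a unique equilibrium if $B\tanh^2(h/4)<2$, and that this
threshold is sharp for every $h>0$.
\end{abstract}

\section{Introduction}
A TCP connection reacts only to the losses on its own route. Its throughput
nevertheless depends on the whole network. When a node becomes congested, the
connections using it slow down and release bandwidth at their other nodes.
Other connections take this bandwidth, which congests further nodes, and so on.

Graham and Robert~\cite{GR} derived from the additive increase and multiplicative
decrease of each connection a mean-field model, whose equilibria are the
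solutions of a fixed point equation. Graham, Robert and Verloop~\cite{GRV} proved
that the solution is unique for several trees, linear networks and rings of
arbitrary size. When the loss rate of a route is the sum of the loss rates of its
nodes, uniqueness holds on every finite network, by the convexity argument of
Kelly \etal~\cite{KMT}.

Uniqueness does not tell how much of the network has to be known in order to
compute the load of one node. This matters as soon as a small topology is used
as a model for a piece of the Internet. The question studied in this paper is
the following: if two networks are identical up to distance $n$ from a node,
must the equilibrium loads of this node be close when $n$ is large?

The answer depends on an exponent $B$ such that multiplying the load of a node by
$t\geq 1$ multiplies its loss rate by at most $t^B$. For an $M/M/1/B$ queue, this
is the size of the buffer. Assume that loss rates are additive, that a node
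carries at most $d$ classes, that a route has at most $\ell$ nodes, and that the
other parameters stay within fixed bounds. For $d,\ell\geq 3$, the critical value
turns out to be
\[
B_c=\frac{2d\ell}{(d-2)(\ell-2)}.
\]
The difference between the two loads is exponentially small if $B<B_c$, and at
most of order $n^{-1/2}$ if $B=B_c$. Neither the threshold nor the exponential
rate depends on the bounds for capacities and round trip times. Both estimates
are attained on trees, provided that these bounds are wide enough. If $B>B_c$, an
exponentially small change of the traffic at the leaves of a tree can change the
load of its root by a fixed factor. One has $B_c=18$ for $d=\ell=3$ and $B_c=8$
for $d=\ell=4$, so that quite small buffers are above the threshold.

Long-range effects on trees are known for loss networks, see Kelly~\cite{Kelly},
and Weitz~\cite{Weitz} proved that the regular tree is the worst case for the
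hard-core model. The effect studied here is of a different nature, since it
concerns the minimizer of a deterministic strictly convex function. For such
problems, the closest results are those of Rebeschini and Tatikonda~\cite{RT} on
network flows and of Shin \etal~\cite{SAZ} on nonlinear programs on graphs, see
also Demko \etal~\cite{DMS}. They give conditions under which the effect of a
{\em localized} perturbation decays exponentially with the distance. Such
estimates can be summed over all distant nodes if the network grows slowly
enough, in particular subexponentially, but they do not locate the threshold.
The exact thresholds, the rates and the critical behavior obtained below do not
seem to have been known.

Section~\ref{secModel} presents the model and turns the comparison of two
equilibria into linear relations. Section~\ref{secDegree} proves the upper bounds
for bounded degrees, and Section~\ref{secTree} the matching lower bounds on trees.
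Section~\ref{secGrowth} gives a second sharp threshold, in terms of the growth
rate of the network. Section~\ref{secGeneral} treats non-additive loss rates. The
upper bounds rest on two arguments: the construction of a path along which the
difference of two equilibria is controlled from below, and a weighted $\ell^p$
estimate. Only the equilibria of the mean-field model are considered, not its
transient behavior.

\section{The Fluid Picture of a Large Network}\label{secModel}

\subsection*{The Fixed Point Equations}
Each class $k$ of connections has a route, which is a finite non-empty set of
nodes. One writes $j\in k$ if node $j$ is on this route. The throughput of a
class $k$ connection evolves according to the generator
\[
\Omega_k(f)(w)=a_kf'(w)+\beta_k(u)\,w\,(f(r_kw)-f(w)),
\]
where $a_k>0$, $r_k\in(0,1)$, and $\beta_k$ is a function of the loads $u_j$,
$j\in k$. The number of class $k$ connections is of order $p_kN$, and loads are
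divided by $N$. As $N$ goes to infinity, the equilibria are described by the
positive solutions $z=(z_k)$ of
\begin{equation}\label{fp}
z_k=\frac{\alpha_k}{\sqrt{\beta_k(u)}},\qquad u_j=\sum_{k\ni j}z_k,
\qquad\text{with }
\alpha_k=p_k\sqrt{\frac{2a_k}{\pi}}\prod_{n\geq 1}\frac{1-r_k^{2n}}{1-r_k^{2n-1}},
\end{equation}
see~\cite{GR} and Theorem~1 of~\cite{GRV}. Here $z_k$ is the total throughput of
class $k$.

From now on an {\em equilibrium} is a positive solution of~\eqref{fp}, and nothing
else is used from the stochastic model. The sets of nodes and classes may be
finite or countable, and the $p_k$ are not normalized.

\subsection*{Two Families of Networks}
Fix integers $d,\ell\geq 2$ and real numbers $B>0$ and $M\geq 1$. A network
belongs to the {\em additive family} ${\cal A}(d,\ell,B,M)$ if the following holds.
\begin{itemize}
\item Each node is used by at least one and at most $d$ classes, and
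$1/M\leq\alpha_k\leq M$ for all $k$.
\item Each route has at most $\ell$ nodes, and
$\beta_k(u)=\delta_k+\sum_{j\in k}\varphi_j(u_j)$, where $0\leq\delta_k\leq M$,
$1/M\leq\varphi_j(1)\leq M$ and
\begin{equation}\label{elast}
\varphi_j(x)\leq\varphi_j(tx)\leq t^B\varphi_j(x),\qquad x>0,\ t\geq 1.
\end{equation}
\end{itemize}
Relation~\eqref{elast} is not affected by a change of the capacity of the node.
It holds for the loss probability $x^B/(1+x+\cdots+x^B)$ of the $M/M/1/B$ queue,
and for its usual approximation $x^B$. See Raina and Wischik~\cite{RW} for such
models of small buffers.

The {\em general family} ${\cal G}(d,B,M)$ is defined by keeping the first item
and replacing the second one by the following: $\beta_k$ is a non-decreasing
function of $(u_j,j\in k)$, with $1/M\leq\beta_k(1,\ldots,1)\leq M$ and
$\beta_k(tu)\leq t^B\beta_k(u)$ for $t\geq 1$. Such a function is positive and
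continuous at positive loads. One has
${\cal A}(d,\ell,B,M)\subset{\cal G}(d,B,(\ell+1)M)$.

The letters $c$ and $C$ denote positive constants which depend only on the
parameters of the family, and which may change from line to line.

\subsection*{Existence and Uniform Bounds}
\begin{proposition}\label{exist}
A network of either family has an equilibrium. For any equilibrium, the numbers
$z_k$, $u_j$ and, in the additive case, $\varphi_j(u_j)$ belong to $[c,C]$.
A finite network of the additive family has exactly one equilibrium.
\end{proposition}
\begin{proof}
Take a network of ${\cal G}(d,B,M)$ and set $\Phi_k(z)=\alpha_k/\sqrt{\beta_k(u)}$,
$z^+=M^{3/2}$ and $z^-=M^{-3/2}(dz^+)^{-B/2}$. If $z_k\geq 1$, then $u_j\geq 1$ for
all $j\in k$, hence $\Phi_k(z)\leq z^+$. If all coordinates of $z$ are at most
$z^+$, then $\Phi_k(z)\geq z^-$. The coordinates of an equilibrium are therefore
in $[z^-,z^+]$, and the other bounds follow.

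By the Schauder--Tychonoff theorem, the map $z\mapsto(\min(\Phi_k(z),z^+))$ has a
fixed point in the product of the intervals $[z^-,z^+]$. Since $z_k=z^+$ implies
$\Phi_k(z)\leq z^+$, this point is an equilibrium.

For a finite additive network, as in~\cite{KMT}, the equilibria are the critical
points of the strictly convex function
$\sum_k(\alpha_k^2/z_k+\delta_kz_k)+\sum_j\int_0^{u_j}\varphi_j(x)\,dx$. \qed
\end{proof}

\subsection*{Comparison of Two Equilibria}
Two nodes are neighbors if some class uses both. Given a node $o$, let $V_n$ be
the set of nodes at distance at most $n$ from $o$, and ${\cal K}_n$ the set of
classes using a node of $V_{n-1}$. Two networks {\em agree up to distance $n$}
from $o$ if they have the same sets $V_n$ and ${\cal K}_n$, with the same routes,
parameters and loss functions. Nothing else relates them.

Let $z$ and $z'$ be equilibria of two such networks of the same family, with
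$n\geq 1$. For $k\in{\cal K}_n$ and $j\in V_n$, define
\[
x_k=\log\frac{z_k}{z'_k},\qquad v_j=\log\frac{u_j}{u'_j},\qquad
q_j=\log\frac{\varphi_j(u_j)}{\varphi_j(u'_j)},
\]
the last quantity being used in the additive case only. These numbers are bounded
by $C$ in absolute value, and Relation~\eqref{elast} gives
\begin{equation}\label{qv}
q_jv_j\geq 0\quad\text{and}\quad |q_j|\leq B|v_j|.
\end{equation}
They will be related by means of the logarithmic mean
$L(a,b)=\int_0^1a^tb^{1-t}\,dt$, which lies between $a$ and $b$ and satisfies
$a-b=L(a,b)\log(a/b)$. Its superadditivity is classical. The following lemma adds
a remainder term.

\begin{lemma}\label{logmean}
Let $(a_i)$ and $(b_i)$ be finite families of positive numbers with sums $a$ and
$b$. Set $\lambda_i=a_i/a$ and $\lambda'_i=b_i/b$. Then
\[
L(a,b)-\sum_iL(a_i,b_i)\geq\frac{\min(a,b)}{12}
\sum_i\min(\lambda_i,\lambda'_i)\left(\log\frac{\lambda_i}{\lambda'_i}\right)^2.
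\]
\end{lemma}
\begin{proof}
The left-hand side is equal to
\[
\int_0^1a^tb^{1-t}\sum_i
\left[t\lambda_i+(1-t)\lambda'_i-\lambda_i^t(\lambda'_i)^{1-t}\right]dt.
\]
On $[0,1]$, the second derivative of $t\mapsto\lambda_i^t(\lambda'_i)^{1-t}$ is at
least $\min(\lambda_i,\lambda'_i)\log^2(\lambda_i/\lambda'_i)$. The $i$th bracket
is thus at least $t(1-t)/2$ times this number, and it remains to integrate. \qed
\end{proof}

Set $\zeta_k=L(z_k,z'_k)$ and $\xi_j=L(\varphi_j(u_j),\varphi_j(u'_j))$. These
weights belong to $[c,C]$. For $j\in V_{n-1}$, one has
$u_j-u'_j=\sum_{k\ni j}(z_k-z'_k)$. With $U_j=L(u_j,u'_j)$, Lemma~\ref{logmean} and
Proposition~\ref{exist} give
\begin{equation}\label{node}
\sum_{k\ni j}\zeta_kx_k=U_jv_j,\qquad
U_j\geq\Big(1+c\max_{k\ni j}(x_k-v_j)^2\Big)\sum_{k\ni j}\zeta_k.
\end{equation}
For $k\in{\cal K}_n$, Equation~\eqref{fp} gives $\log(\beta_k(u)/\beta_k(u'))=-2x_k$.
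In the additive case, with $D_k=L(\beta_k(u),\beta_k(u'))$, one gets in the same way
\begin{equation}\label{class}
\sum_{j\in k}\xi_jq_j=-2D_kx_k,\qquad D_k\geq\sum_{j\in k}\xi_j.
\end{equation}
In particular, if $v_o\neq 0$, there are a class $k_1\ni o$ and a node $j_1\in k_1$
such that
\begin{equation}\label{start}
q_{j_1}x_{k_1}<0\quad\text{and}\quad |q_{j_1}|\geq 2|x_{k_1}|\geq 2|v_o|.
\end{equation}

\section{Topologies with bounded degrees}\label{secDegree}
Let $\rho$ be the solution in $(0,\min(d,\ell)-1)$ of
\begin{equation}\label{rho}
(d-1-\rho)(\ell-1-\rho)=\frac{2d\ell}{B}\,\rho.
\end{equation}
It exists and is unique, since on this interval the left-hand side decreases to
$0$ and the right-hand side increases from $0$. For the same reason,
\[
\rho-1\quad\text{has the sign of}\quad
B\left(1-\frac{2}{d}\right)\left(1-\frac{2}{\ell}\right)-2.
\]
In particular $\rho<1$ for every $B$ when $d=2$ or $\ell=2$.

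\begin{theorem}\label{upper}
If two networks of ${\cal A}(d,\ell,B,M)$ agree up to distance $n\geq 1$ from $o$,
then the loads of any two of their equilibria satisfy
\begin{equation}\label{main}
\left|\log\frac{u_o}{u'_o}\right|\leq
C\rho^n\max_{j\in V_n}\left|\log\frac{u_j}{u'_j}\right|,
\end{equation}
where the maximum is itself bounded by a constant. If $\rho=1$, then
\[
\left|\log\frac{u_o}{u'_o}\right|\leq\frac{C}{\sqrt{n}}.
\]
Consequently, if $\rho\leq 1$, every network of ${\cal A}(d,\ell,B,M)$, finite or
not, has a unique equilibrium.
\end{theorem}

The idea of the proof is as follows. If the load of a node goes up while one of
its classes goes down, then the other classes have to account for both changes.
A similar statement holds for the nodes of a route. This produces a path along
which the difference of the two equilibria is bounded from below. Unequal weights
may spoil any given step of the path. The next lemma expresses their effect as a
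ratio, which will telescope.

\begin{lemma}\label{step}
Let $m\geq 2$ be an integer and $0<\rho<m-1$. Set
\[
s_m=\frac{\rho}{m-1-\rho},\qquad \theta_m=s_m+\frac{1}{m}.
\]
Let $r\leq m-1$, let $b_0,\ldots,b_r$, $y_0$ and $Y$ be positive, and let
$y_1,\ldots,y_r$ be real numbers such that
\[
\sum_{i=1}^rb_iy_i\geq b_0y_0+Y\sum_{i=0}^rb_i.
\]
Then there exists $i\geq 1$ such that $y_i>0$ and
\[
b_i^{\theta_m}y_i^{1+s_m}\geq
\frac{mY}{m-1-\rho}\;b_0^{\theta_m}\left(\frac{y_0}{\rho}\right)^{s_m}.
\]
\end{lemma}
\begin{proof}
The assumption forces $r\geq 1$. Set $\omega=\rho/(m-1)$ and
$\theta=\omega+(1-\omega)/m$, which are both in $(0,1)$. Let
$\bar b=(b_1+\cdots+b_r)/(m-1)$ and $T=\max_{i\geq 1}b_i^\theta y_i>0$. By concavity,
\[
\sum_{i=1}^rb_iy_i\leq T\sum_{i=1}^rb_i^{1-\theta}\leq T(m-1)\bar b^{\,1-\theta}.
\]
The inequality of arithmetic and geometric means gives first
$\sum_{i=0}^rb_i\geq m\,b_0^{1/m}\bar b^{\,1-1/m}$, and then
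\begin{align*}
b_0y_0+Y\sum_{i=0}^rb_i
&\geq\left(\frac{b_0y_0}{\omega}\right)^{\omega}
\left(\frac{mYb_0^{1/m}\bar b^{\,1-1/m}}{1-\omega}\right)^{1-\omega}\\
&=(m-1)\,\bar b^{\,1-\theta}\,b_0^\theta\left(\frac{y_0}{\rho}\right)^{\omega}
\left(\frac{mY}{m-1-\rho}\right)^{1-\omega}.
\end{align*}
The factor $(m-1)\bar b^{\,1-\theta}$ cancels. One concludes by raising the resulting
lower bound on $T$ to the power $1/(1-\omega)=1+s_m$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{upper}]
One can assume that $v_o\neq 0$. Starting from~\eqref{start}, one constructs
classes $k_i\in{\cal K}_i$ and nodes $j_i\in k_i$, $1\leq i\leq n$, such that
$q_{j_i}x_{k_i}<0$. Repetitions are allowed. Write $X_i=|x_{k_i}|$ and
$Q_i=|q_{j_i}|$.

Let $i<n$ and $j=j_i$, so that $j\in V_{n-1}$. Let $\sigma$ be the common sign of
$q_j$ and $v_j$. Since $\sigma x_{k_i}=-X_i$, Relation~\eqref{node} gives
\[
\sum_{k\ni j,\,k\neq k_i}\zeta_k\,\sigma x_k\geq
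\zeta_{k_i}X_i+(1+\varepsilon_i)|v_j|\sum_{k\ni j}\zeta_k,
\qquad \varepsilon_i=c(X_i+|v_j|)^2.
\]
By Lemma~\ref{step} with $m=d$, there is a class $k_{i+1}\ni j_i$ such that
$x_{k_{i+1}}$ has sign $\sigma$ and
\begin{equation}\label{step1}
\zeta_{k_{i+1}}^{\theta_d}X_{i+1}^{1+s_d}\geq(1+\varepsilon_i)
\frac{d\,|v_{j_i}|}{d-1-\rho}\;\zeta_{k_i}^{\theta_d}\left(\frac{X_i}{\rho}\right)^{s_d}.
\end{equation}
For this class, Relation~\eqref{class} gives
\[
\sum_{j\in k_{i+1},\,j\neq j_i}\xi_j\,(-\sigma q_j)\geq
\xi_{j_i}Q_i+2X_{i+1}\sum_{j\in k_{i+1}}\xi_j.
\]
By Lemma~\ref{step} with $m=\ell$, there is a node $j_{i+1}\in k_{i+1}$ such that
$q_{j_{i+1}}$ has sign $-\sigma$ and
\begin{equation}\label{step2}
\xi_{j_{i+1}}^{\theta_\ell}Q_{i+1}^{1+s_\ell}\geq
\frac{2\ell X_{i+1}}{\ell-1-\rho}\;\xi_{j_i}^{\theta_\ell}\left(\frac{Q_i}{\rho}\right)^{s_\ell}.
\end{equation}
This completes the construction.

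Set $s=1+s_d+s_\ell$ and
\[
g_i=\left(\zeta_{k_i}^{\theta_d}\,\xi_{j_i}^{\theta_\ell}\,
X_i^{s_d}\,Q_i^{1+s_\ell}\right)^{1/s}.
\]
Up to a factor in $[c,C]$, this is a weighted geometric mean of $X_i$ and $Q_i$.
Hence $g_i\leq C$, $\varepsilon_i\geq cg_i^2$ by~\eqref{qv}, and $g_1\geq c|v_o|$
by~\eqref{start}. Multiply~\eqref{step1} by~\eqref{step2} and divide by $X_{i+1}$.
Using $|v_{j_i}|\geq Q_i/B$ and Equation~\eqref{rho}, one obtains
\begin{equation}\label{rec}
g_{i+1}\geq\rho^{-1}(1+cg_i^2)^{1/s}\,g_i,\qquad 1\leq i<n.
\end{equation}
Therefore $|v_o|\leq C\rho^ng_n$. By~\eqref{qv} and~\eqref{class}, both $Q_n$ and
$2X_n$ are at most $B\max_{j\in V_n}|v_j|$. This proves~\eqref{main}.

If $\rho=1$, since the $g_i$ are bounded, Relation~\eqref{rec} implies
$g_{i+1}^{-2}\leq g_i^{-2}-c$. Hence $g_1^{-2}\geq g_n^{-2}+c(n-1)\geq cn$, which is
the second estimate. Uniqueness follows by comparing two equilibria of the same
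network and letting $n$ go to infinity, since the loads determine $z$. \qed
\end{proof}

\section{Tree topologies}\label{secTree}
The {\em incidence graph} of a network is the bipartite graph in which node $j$
and class $k$ are adjacent when $j\in k$. Let ${\cal T}_{d,\ell}$ be the infinite
network whose incidence graph is a tree, in which each node carries $d$ classes
and each route has $\ell$ nodes, with
\[
\alpha_k=1,\qquad\delta_k=0,\qquad\varphi_j(x)=(x/d)^B/\ell.
\]
It has the equilibrium $z\equiv 1$. The next result shows that the threshold and
the rates of Theorem~\ref{upper} cannot be improved.

\begin{theorem}\label{lower}
Let $M\geq 2\ell d^{B+1}$. For every $n\geq 1$, there are two finite networks of
${\cal A}(d,\ell,B,M)$ which agree up to distance $n$ from a node $o$, and whose
unique equilibria satisfy
\[
\log\frac{u_o}{u'_o}\geq
\begin{cases}
c\rho^n&\text{if }\rho<1,\\
c/\sqrt{n}&\text{if }\rho=1,\\
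c&\text{if }\rho>1.
\end{cases}
\]
If $\rho>1$, the two networks differ only in some of the coefficients $\alpha_k$,
by a factor $1+O(\rho^{-n})$, and ${\cal T}_{d,\ell}$ has a continuum of equilibria.
\end{theorem}
\begin{proof}
Fix a node $o$ of ${\cal T}_{d,\ell}$. Give the load $de^{v_i}$ to the nodes at
distance $i$ from $o$, and the throughput $e^{x_i}$ to the classes joining
distances $i-1$ and $i$. With the convention $x_0=v_0$, Equation~\eqref{fp}
becomes, for $i\geq 0$,
\begin{equation}\label{radial}
\begin{cases}
de^{v_i}=e^{x_i}+(d-1)e^{x_{i+1}},\\
\ell e^{-2x_{i+1}}=e^{Bv_i}+(\ell-1)e^{Bv_{i+1}}.
\end{cases}
\end{equation}
For $w_i=(x_i,v_i)$ this reads $w_{i+1}=F(w_i)$, where $F$ is analytic near $0$ and
$F(0)=0$. The initial point is $w_0=(\varepsilon,\varepsilon)$, with
$\varepsilon\geq 0$ to be chosen.

Suppose that $w_0,\ldots,w_n$ are well defined and close to $0$. Keep only $V_n$
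and ${\cal K}_n$, and add at each node at distance $n$ one class using this node
alone, with $\delta_k=0$ and $\alpha_k=\alpha(w_n)$, where
\[
\alpha(x,v)=(de^{v}-e^{x})\,e^{Bv/2}/\sqrt{\ell}.
\]
At the load $de^{v_n}$, this class has throughput $de^{v_n}-e^{x_n}$. The above
values thus form the equilibrium of this finite network, and $u_o=de^\varepsilon$.
The network belongs to ${\cal A}(d,\ell,B,M)$ when $\alpha(w_n)$ is within a
factor $2$ of $\alpha(0)$. The second network is the one obtained for
$\varepsilon=0$. It remains to find how large $\varepsilon$ can be taken.

Linearizing~\eqref{radial} shows that the eigenvalues of $F'(0)$ are $-1/\rho$ and
$-1/\rho'$, where $\rho'=(d-1)(\ell-1)/\rho>\rho$ is the other root of~\eqref{rho}.
Let $\|\cdot\|$ be the maximum norm in a basis of eigenvectors. There is a
constant $K$ such that, for any small enough $r>0$ and $\|w\|\leq r$, the number
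$\alpha(w)$ is within a factor $2$ of $\alpha(0)$ and
$\|F(w)\|\leq\rho^{-1}\|w\|e^{K\|w\|}$. Set $b=\|w_0\|$, a fixed multiple of
$\varepsilon$. As long as $w_0,\ldots,w_{i-1}$ are in the ball of radius $r$,
\begin{equation}\label{orbit}
\|w_i\|\leq b\rho^{-i}\exp\Big(K\sum_{m<i}\|w_m\|\Big).
\end{equation}

If $\rho<1$, take $r$ such that $e^{Kr/(1-\rho)}\leq 2$, and $b=r\rho^n/2$. By
induction, Relation~\eqref{orbit} gives $\|w_i\|\leq r\rho^{n-i}$ for $i\leq n$.

If $\rho>1$, take $r$ such that $e^{Kr}<\rho$. For every $b\leq r$, the norms
$\|w_i\|$ decrease geometrically, and then $\|w_i\|\leq C\rho^{-i}$
by~\eqref{orbit}. Each of these orbits is an equilibrium of ${\cal T}_{d,\ell}$,
and $\alpha(w_n)/\alpha(0)=1+O(\rho^{-n})$.

If $\rho=1$, denote by $(y_i,t_i)$ the coordinates of $w_i$ in the basis of
eigenvectors. For some real number $\kappa$,
\[
y_{i+1}=-y_i+\kappa y_i^2+O\big(|t_i|\,\|w_i\|+\|w_i\|^3\big),\qquad
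t_{i+1}=-t_i/\rho'+O\big(\|w_i\|^2\big).
\]
Let $i<n$ and assume that $\|w_m\|\leq 2b\leq r$ for all $m\leq i$. Since $\rho'>1$,
one has $|t_m|\leq b(\rho')^{-m}+Cb^2$ for $m\leq i+1$. The change of variable
$\tilde y_m=y_m-\kappa y_m^2/2$ removes the quadratic term:
$\tilde y_{m+1}=-\tilde y_m+O(b|t_m|+b^3)$ for $m\leq i$. By summation,
$|y_{i+1}|\leq b+C(b^2+nb^3)$. If $b=c/\sqrt{n}$ with $c$ small enough, it follows
that $\|w_{i+1}\|\leq 2b$. By induction, this bound holds up to index $n$. \qed
\end{proof}

The networks of this proof have a number $J$ of nodes of order
$((d-1)(\ell-1))^n$ when $\rho>1$, and $\alpha_k$ is proportional to the number of
class $k$ connections. Above the threshold, a relative change of order $J^{-\gamma}$
in the numbers of connections at the leaves, with
$\gamma=\log\rho/\log((d-1)(\ell-1))$, is thus enough to change the load of the
root by a fixed factor.

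\section{Topologies with a given growth rate}\label{secGrowth}
A lattice may have large degrees and still grow slowly. In this section the
degrees only enter the multiplicative constants. The {\em growth rate} of a
connected network is
\[
h=\liminf_{n\to+\infty}\frac{1}{n}\log|V_n|,
\]
which does not depend on $o$. The case $B\leq 2$ is covered by
Theorem~\ref{upper}, since then $\rho<1$. For $B>2$, set
\[
\mu=\sqrt{2/B},\qquad\eta=\frac{1-\mu}{1+\mu},\qquad p=\frac{2}{1-\mu^2}.
\]

\subsection*{A condition for uniqueness}
\begin{theorem}\label{growth}
Let $B>2$. If two networks of ${\cal A}(d,\ell,B,M)$ agree up to distance $n\geq 2$
from $o$, then the loads of any two of their equilibria satisfy
\[
\left|\log\frac{u_o}{u'_o}\right|\leq C\left(\eta^{2n}\,|V_n\setminus V_{n-1}|\right)^{1/p}.
\]
In particular, a connected network of this family has a unique equilibrium if its
growth rate satisfies $B\tanh^2(h/4)<2$.
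\end{theorem}
\begin{proof}
Assume that $v_o\neq 0$. For a vertex $w$ of the incidence graph, let $|w|$ be its
distance to $o$ in this graph, so that
$W=V_{n-1}\cup{\cal K}_n=\{w:|w|\leq 2n-1\}$. Set $y_j=|q_j|$ for a node and
$y_k=\sqrt{2B}\,|x_k|$ for a class. For $j\in k$, set
\[
\Gamma_{jk}=\Gamma_{kj}=\xi_j\zeta_k,\qquad
\sigma_{jk}=-\sigma_{kj}=\sgn(q_jx_k)\in\{-1,0,1\}.
\]
Multiply the identity in~\eqref{node} by $\sqrt{2B}\,\xi_j\sgn(q_j)$, and the
identity in~\eqref{class} by $-\zeta_k\sgn(x_k)$. In view of~\eqref{qv}, one gets
the same inequality for nodes and for classes,
\begin{equation}\label{sym}
\sum_{w'\sim w}\Gamma_{ww'}\left(\mu y_w-\sigma_{ww'}y_{w'}\right)\leq 0,
\qquad w\in W,
\end{equation}
where the sum is over the vertices adjacent to $w$.

Let $m_w=\eta^{\max(|w|-2,0)}$, so that $m_{w'}\geq\eta m_w$ for adjacent vertices.
Multiply~\eqref{sym} by $m_wy_w^{p-1}$, sum over $W$, and group the terms by edges.
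The total is non-positive.

Consider an edge with both ends in $W$. If $\sigma_{ww'}=0$, its contribution is
non-negative. Otherwise, name its ends so that $\sigma_{ww'}=1$. Its contribution
is then
\begin{equation}\label{edge}
\Gamma_{ww'}\left[m_wy_w^p\,\psi\!\left(\frac{y_{w'}}{y_w}\right)
+(m_{w'}-\eta m_w)\left(\mu y_{w'}^p+y_{w'}^{p-1}y_w\right)\right],
\end{equation}
where $\psi(t)=\mu-t+\eta(\mu t^p+t^{p-1})$. The function $\psi$ is convex on
$[0,+\infty)$ because $p>2$, and
\[
\psi(1)=\mu-1+\eta(1+\mu)=0,\qquad\psi'(1)=-1+\eta\big(p(1+\mu)-1\big)=0.
\]
Hence $\psi\geq 0$, and~\eqref{edge} is non-negative.

For the edge $(w,w')=(k_1,j_1)$ of~\eqref{start}, one has $\sigma_{ww'}=1$ and
$m_w=m_{w'}=1$. Its contribution is thus at least
$c(1-\eta)\mu|q_{j_1}|^p\geq c|v_o|^p$.

The remaining edges join a class with $|k|=2n-1$ to a node of
$V_n\setminus V_{n-1}$. There are at most $d\,|V_n\setminus V_{n-1}|$ of them, and
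each contributes at least $-C\eta^{2n}$. This proves the estimate.

Finally, $\tanh(h/4)<\mu$ is equivalent to $\eta^2e^h<1$. In this case the upper
bound goes to $0$ along a subsequence, for every $o$, which gives uniqueness. \qed
\end{proof}

The use of exponential weights goes back to Combes and Thomas~\cite{CT}. With the
usual choice $p=2$, the same computation only gives the condition
$B\sinh^2(h/4)<2$. The hyperbolic tangent is reminiscent of the sharp bound of
Vir\'ag~\cite{Virag} on the speed of a random walk in terms of the branching number
of the graph.

\subsection*{Layered networks}
For $d=\ell$, the tree ${\cal T}_{d,d}$ satisfies $\tanh(h/4)=1-2/d$, so that the
thresholds of Theorems~\ref{upper} and~\ref{growth} coincide. The threshold of
Theorem~\ref{growth} is in fact sharp for all growth rates.

\begin{proposition}\label{layers}
If $h>0$ and $B\tanh^2(h/4)>2$, then for some $d$, $\ell$ and $M$ the family
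${\cal A}(d,\ell,B,M)$ contains a connected network with growth rate at most $h$
and at least two equilibria.
\end{proposition}
\begin{proof}
Choose integers $P>R\geq 1$ such that $2\log(P/R)\leq h$ and $B\tau^2>2$, where
$\tau=(P-R)/(P+R)$. Take disjoint sets $E_0,E_1,\ldots$ with $|E_0|=P$ and
$|E_{i+1}|=\lceil P|E_i|/R\rceil$, each numbered from $0$. Join element $e$ of $E_i$
to the elements $eP,\ldots,eP+P-1$ of $E_{i+1}$, modulo $|E_{i+1}|$. Each vertex $w$
then has $P$ neighbors in the next layer and a number $R_w\leq R$ of neighbors in
the previous one. Take the even layers as nodes and the odd layers as classes.
The degrees are at most $P+R$. Since $|E_i|=O((P/R)^i)$, each connected component
has growth rate at most $h$.

Two equilibria are now prescribed, and the parameters are fitted to them. Let
$\sigma_w=(-1)^i$ on $E_{2i}\cup E_{2i+1}$. For a small $\varepsilon>0$, set
$z_k=1+\sigma_k\varepsilon$ and $z'_k=1-\sigma_k\varepsilon$. The corresponding loads
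satisfy
\[
\sigma_j\log\frac{u_j}{u'_j}=2\artanh\left(\varepsilon\,\frac{P-R_j}{P+R_j}\right)
\geq 2\artanh(\varepsilon\tau).
\]
Define $\varepsilon'$ by $\artanh\varepsilon'=B\artanh(\varepsilon\tau)$. There is
then a multiple $\varphi_j$ of a power function, with exponent in $(0,B]$, such that
$\varphi_j(u_j)=1+\sigma_j\varepsilon'$ and $\varphi_j(u'_j)=1-\sigma_j\varepsilon'$.
For a class $k$, one gets
\[
\sigma_k\log\frac{\beta_k(u')}{\beta_k(u)}
=2\artanh\left(\varepsilon'\,\frac{P-R_k}{\delta_k+P+R_k}\right).
\]
For $\delta_k=0$ this is at least $2\artanh(\varepsilon'\tau)\sim 2B\tau^2\varepsilon$,
which exceeds $4\artanh\varepsilon$ if $\varepsilon$ is small enough. One can
therefore choose $\delta_k\geq 0$ so that it is equal to $4\artanh\varepsilon$. Then
$z_k\sqrt{\beta_k(u)}=z'_k\sqrt{\beta_k(u')}$, and one takes this number for
$\alpha_k$.

Both $z$ and $z'$ solve~\eqref{fp}, and they differ in every coordinate. The
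parameters of a vertex $w$ depend only on $(\sigma_w,R_w)$, which takes finitely
many values, so that a suitable $M$ exists. Any connected component has the
required properties. \qed
\end{proof}

\section{Non-additive loss rates}\label{secGeneral}
Several of the uniqueness results of~\cite{GRV} allow general non-decreasing
functions $\beta_k$. For the family ${\cal G}(d,B,M)$, the threshold is obtained by
letting $\ell$ go to infinity in Equation~\eqref{rho}, which gives the root
\[
\rho_\infty=\frac{(d-1)B}{B+2d}.
\]

\begin{proposition}
If two networks of ${\cal G}(d,B,M)$ agree up to distance $n\geq 1$ from $o$, then
for any two of their equilibria $|\log(u_o/u'_o)|$ is at most $C\rho_\infty^n$, and
at most $C/\sqrt{n}$ if $\rho_\infty=1$. Every network of this family thus has a
unique equilibrium if $B(1-2/d)\leq 2$.

If $B(1-2/d)>2$ and $M\geq d^B$, the family contains an infinite network with routes
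of two nodes and a continuum of equilibria.
\end{proposition}
\begin{proof}
Let $k\in{\cal K}_n$ with $x_k>0$, and $t=\max_{j\in k}(-v_j)$. One has
$u'_j\leq e^tu_j$ on the route, and $\beta_k(u')=e^{2x_k}\beta_k(u)$. Hence $t>0$ and
$Bt\geq 2x_k$. By symmetry, whenever $x_k\neq 0$, there is a node $j\in k$ such that
$v_jx_k<0$ and $|v_j|\geq 2|x_k|/B$.

Assume that $v_o\neq 0$ and take, by~\eqref{node}, a class $k_1\ni o$ with
$|x_{k_1}|\geq|v_o|$. Given $k_i$ with $i<n$, choose $j_i\in k_i$ by the above rule.
Relation~\eqref{node} and Lemma~\ref{step} give, as before, a class $k_{i+1}$
satisfying~\eqref{step1} with $\rho=\rho_\infty$. Since
$d-1-\rho_\infty=2d\rho_\infty/B$, Relation~\eqref{rec} holds with
$s=1+s_d$ and $g_i=\zeta_{k_i}^{\theta_d/s}|x_{k_i}|$. The two estimates and
uniqueness follow as in the proof of Theorem~\ref{upper}.

For the last statement, take the topology of ${\cal T}_{d,2}$ with $\alpha_k=1$ and
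$\beta_k(u)=(u_j/d)^B$, where $j$ is the node of route $k$ which is farther from
$o$. With the notations of Section~\ref{secTree}, Equation~\eqref{fp} reduces to
\[
(d-1)e^{x_{i+1}}=de^{-2x_i/B}-e^{x_i},\qquad i\geq 1.
\]
The map $x_i\mapsto x_{i+1}$ fixes $0$, where its derivative is
$-1/\rho_\infty\in(-1,0)$. Every small enough value of $x_1$ therefore gives an
equilibrium. \qed
\end{proof}

The ring of~\cite{GRV} with routes of two consecutive nodes corresponds to $d=2$.
When it belongs to ${\cal G}(2,B,M)$, the influence of the nodes beyond distance
$n$ is at most $C(B/(B+4))^n$, whatever the size of the ring.

\end{document}
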